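# Partitioning One Tour for Every Fuel Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cumulative vehicle routing problem, the fuel used per unit distance is linear in the load. Cutting one traveling salesperson tour into consecutive trips then gives a constant factor approximation, whatever the coefficients and the capacity. We ask whether one tour can do this for every nondecreasing fuel curve. For metric instances with one depot, unlimited offloads, $n$ indivisible objects and $r$ distinct weights, we show that the best worst-case factor is $\Theta(\min\{r,\log n/\log\log n\})$. A tour attaining it can be computed in polynomial time. The lower bound holds on a line, for nearly equal weights, and for random tours. For arbitrary weights, one tour achieves a constant factor for all convex and all concave curves, with or without a capacity. If the curve is known in advance and can be evaluated efficiently, we obtain a factor 17 approximation for any nondecreasing curve.

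**Keywords:** Approximation Algorithms, Cumulative Vehicle Routing, Tour Partitioning, Simultaneous Optimization

## 1. Introduction

The cost of driving a vehicle depends on what it carries. In the cumulative vehicle routing problem (VRP) of Kara et al. [16], a vehicle of capacity $Q$ with load $x$ pays $a+bx$ per unit distance. Actual costs need not be linear. Tolls charged by weight class and axles that can be raised under a light load both produce jumps [14].

Gaur, Mudgal and Singh [9] gave a factor 4 approximation for the linear model. Their algorithm computes a tour by Christofides' method and cuts it into trips by dynamic programming. Only the second step uses $a$, $b$ and $Q$. An operator can therefore fix the order of the customers once and, when the vehicle changes, move only the points at which it returns to the depot.

We ask how far this property extends. Is there one tour that can be cut into a good schedule for *every* nondecreasing dependence of cost on load? The answer turns out to depend on the number of distinct object weights, a parameter that plays no such role in the linear model.

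### 1.1. Cumulative VRPs with a fuel curve

**Input.** The complete graph $G(V,E)$ has positive symmetric edge lengths satisfying the triangle inequality. Vertex $0$ is the depot. Each of the $n$ vertices $v\in U=V\setminus\{0\}$ holds an indivisible object of weight $w_v>0$ and lies at distance $d_v$ from the depot. For $X\subseteq U$, we write $w(X)$ for its total weight and $\tau(X)$ for the length of a shortest subtour through $X$ and the depot.

**Fuel Consumption Model.** A *fuel curve* is a nondecreasing function $f:[0,\infty)\to[0,\infty]$. Driving distance $\ell$ with load $x$ costs $f(x)\ell$. A capacity $Q$ is expressed by $f(x)=\infty$ for $x>Q$.

**Schedules and Their Cost.** A *schedule* $S$ is a set of any number of directed cycles through the depot, called *trips*, with every object on exactly one trip. Each trip starts empty and collects its objects in order. The total cost is $f(S)$, and its minimum over all schedules is $\mathrm{OPT}(f)$.

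**Cluster Partitions.** A traveling salesperson tour $C$ lists the objects in order, starting from the depot. A *cluster* is an interval of this list. A partition into clusters gives a schedule with one trip per cluster, following $C$ forwards or backwards. Let $\mathrm{PART}(C,f)$ be the least cost of such a schedule. It can be computed by evaluating each cluster in both directions and applying dynamic programming [3, 9].

**Objective.** A tour $C$ has *stretch* at most $\rho$ on a family of curves if
$$\mathrm{PART}(C,f)\le \rho\cdot \mathrm{OPT}(f)$$
for every $f$ in the family. When no family is named, we mean all fuel curves. We seek a tour of small stretch.

### 1.2. Our contributions

We treat four versions of the problem. All our algorithms are deterministic and run in polynomial time.

1. **Equal weights, all curves.** There is a tour of constant stretch (Theorem 5).
2. **Unequal weights, all curves.** With at most $r$ distinct weights, the best worst-case stretch is $\Theta(\min\{r,\log n/\log\log n\})$ (Theorems 3 and 5). This is the main result.
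3. **Unequal weights, convex or concave curves.** One tour has constant stretch on all these curves, with or without a capacity (Theorem 6).
4. **Unequal weights, one known curve.** Given integer weights and an evaluation oracle for any fuel curve, we find a schedule within a factor 17 of the optimum (Theorem 7).

A short tour does not suffice for the main result. On some instances, every tour within a factor $3/2$ of the shortest has stretch $\Omega(n^{1/13})$.

We know of no earlier bounds on the stretch over all fuel curves, and of no published constant factor approximation for an arbitrary curve with unlimited offloads. The constants in the first three results are large and have not been optimized. We do not improve the known factors for linear curves.

## 2. Previous Work

The analysis of tour partitioning goes back to Haimovich and Rinnooy Kan [13] and, for unequal weights, to Altinkemer and Gavish [1]. For linear curves, Zhao and Xiao [18] improved the factor 4 of [9] to a randomized factor 3.194. When the objective is distance, they also construct from the metric alone a tour that is within a factor 3 for all indivisible demands [19]. In that work, and in the universal TSP [15], it is the demand that is unknown. Here the demand is known and the cost function is not.

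General nondecreasing costs were considered by Gupta et al. [12] for a broader dial-a-ride problem with $m$ identical objects, where the factor is $O(\sqrt n\log^2m)$. Eube et al. [6, 7] study a single trip under a given monotone curve.

The closest result in spirit is that of Goel and Post [10], who build one tree that is within a constant factor for all concave single-sink network design costs. Our curves need not be concave, and our trips must be intervals of the tour. We use subtours of geometrically growing length, an idea from the minimum latency algorithm of Blum et al. [4] that also yields tours good for all norms [11]. The additional difficulty here is to keep light objects from overloading the intervals that contain heavy ones.

We need two known results. The first is Garg's approximation for the rooted $k$-MST problem.

**Theorem 1.** [8] *Given a graph with nonnegative edge lengths, a root and an integer $m$, one can find in polynomial time a tree containing the root and at least $m$ other vertices, of length at most twice the minimum.*

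Given $X\subseteq U$ and a budget $s$, apply Theorem 1 to $X\cup\{0\}$ for every $m$. Among the resulting trees of length at most $2s$, take one with the most vertices, then double and shortcut it. This gives a set $A_s(X)\subseteq X$ with a subtour of length at most $4s$, such that
$$|X\setminus A_s(X)|\le |X\setminus T|\qquad\text{whenever }\tau(T)\le s. \tag{1}$$
Indeed, $X\cap T$ and the depot are spanned by a tree of length at most $s$.

The second result is the arborescence packing theorem of Bang-Jensen, Frank and Jackson, in the algorithmic form of Post and Swamy.

**Theorem 2.** [2, 17] *Let $x\ge0$ be rational arc weights on a rooted digraph, with incoming weight at least outgoing weight at every non-root vertex. Let $\mu_v$ be the minimum weight of a directed cut from the root to $v$. One can compute in polynomial time an explicit distribution on out-trees from the root that uses each arc $e$ with probability at most $x_e$ and reaches each $v$ with probability at least $\min(1,\mu_v)$.*

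## 3. Our Results

We begin with the lower bound. Fix integers $r\ge1$ and $M\ge2$, and put the depot at the origin of the real line. For $1\le i\le r$, class $i$ consists of $M^i$ objects of weight $\omega_i$, at the points
$$1+\frac{i}{(r+1)M^r}+\frac{j}{M^i},\qquad 0\le j<M^i.$$
These points are distinct and lie in $[1,2]$. The weights are any numbers with $2\ge\omega_1>\dots>\omega_r\ge1$, so they may be arbitrarily close together. Let $W_i\le4M^i$ be the total weight of classes $1,\dots,i$, and define
$$f_i(x)=\begin{cases}0,&x<\omega_i,\\ 1,&\omega_i\le x\le W_i,\\ \infty,&x>W_i.\end{cases}$$

Then $\mathrm{OPT}(f_i)\le2$. One trip drives out empty and collects classes $1,\dots,i$ on the way back, and every other object is fetched alone at no cost. The next lemma shows that a tour suited to all these curves must sweep the segment separately for each class.

**Lemma 1.** *Suppose that $\mathrm{PART}(C,f_i)\le t$ for every $i$, where $t\le M/(20r)$. Then both $\mathrm{PART}(C,f_r)$ and the length $|C|$ are at least $r/2$.*

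**Proof:** Let $P_i$ be an optimal partition for $f_i$, and let $J_i$ be the union of its clusters that meet classes $1,\dots,i$. Each such cluster costs at least $1$ on its return leg and has at most $W_i$ objects. So $J_i$ consists of at most $t$ clusters, and $|J_i|\le4tM^i$. In particular, $P_r$ has at most $t$ clusters.

The sets $Y_i=J_i\setminus(J_1\cup\dots\cup J_{i-1})$ are disjoint, and $Y_i$ contains at least $M^i-8tM^{i-1}$ objects of class $i$. Divide $Y_i$ into maximal runs that are consecutive on $C$ and lie within one cluster of $P_r$. A run begins at the start of a cluster of $P_r$, at the start of a cluster of $J_i$, or just after a cluster of some $J_j$ with $j<i$. Hence there are at most $(i+1)t\le2rt$ runs.

A run with $h$ objects of class $i$ has length at least $(h-1)/M^i$. The runs of $Y_i$ therefore have total length at least
$$1-\frac{8t}{M}-\frac{2rt}{M^i}\ \ge\ 1-\frac{10rt}{M}\ \ge\ \frac12 .$$
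All these runs are disjoint subpaths of $C$, and $P_r$ drives along each of them with a nonempty load, at rate $1$. Summing over $i$ proves both claims. ∎

**Theorem 3.**

*(i) For every $r$ there is an instance on the line, with $r$ distinct weights and at most $2(20r^3)^r$ objects, on which every tour has stretch at least $r/8$. Moreover, every distribution on tours satisfies $\mathbb E[\mathrm{PART}(C,f)]\ge (r/8)\,\mathrm{OPT}(f)$ for some curve $f$ with $0<\mathrm{OPT}(f)<\infty$.*

*(ii) For every fixed $\alpha\ge1$ there are arbitrarily large instances on which every tour within a factor $\alpha$ of the shortest has stretch $\Omega\big(n^{1/(\lfloor8\alpha\rfloor+1)}\big)$.*

**Proof:** For (i), take $M=20r^3$ and $t=r^2$. Note that $1\le\mathrm{OPT}(f_i)\le2$. If the claim fails for a distribution, then $\mathbb E[\mathrm{PART}(C,f_i)]<r/4$ for every $i$. By Markov's inequality and a union bound, the hypothesis of Lemma 1 holds with probability at least $3/4$. This gives $\mathbb E[\mathrm{PART}(C,f_r)]\ge3r/8$, a contradiction.

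For (ii), take $r=\lfloor8\alpha\rfloor+1$ and let $M$ grow. The shortest tour has length at most $4$, so $|C|\le4\alpha<r/2$. By Lemma 1, $\mathrm{PART}(C,f_i)>M/(20r)$ for some $i$. The claim follows from $n\le2M^r$. ∎

The values $0$ and $\infty$ are not essential. Replacing them by a sufficiently small and a sufficiently large positive number does not decrease $\mathrm{PART}(C,f_i)$ and keeps $\mathrm{OPT}(f_i)\le3$.

We turn to upper bounds. For $D$ an integer power of two, the *zone* $U_D$ consists of the objects with $D\le d_v<2D$. We first break an arbitrary schedule into pieces that can be charged as if their load were constant.

**Lemma 2.** *For every schedule $S$ there is a partition of $U$ into sets, called parcels, with the following properties. Each parcel $X$ lies in one zone $U_{D(X)}$ and has $\tau(X)\le5D(X)$. For every fuel curve $f$,*
$$\sum_X D(X)\,f(w(X))\le12f(S).$$

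**Proof:** Consider one trip, and measure time by distance driven. In zone $U_D$, repeatedly take the first unassigned object of the trip. If it is collected at time $t$, form a parcel from the objects of this zone collected during $[t,t+D/2]$. The parcel has a subtour of length at most $2D+D/2+2D\le5D$.

The *window* of a parcel $X$ is the time interval of length $D/2$ that starts when its last object is collected. The trip continues for at least distance $D$ after that moment, so the window lies within the trip. The fuel used in the window is at least $(D/2)f(w(X))$.

It remains to show that each moment lies in at most six windows. Within a zone, the starting times of successive parcels differ by more than $D/2$. Thus only the windows of successive parcels can overlap, and each moment lies in at most two windows of that zone.

Let $\delta(t)$ be the distance to the depot, interpolated linearly along each edge. It is 1-Lipschitz by the triangle inequality. During a window of zone $U_D$ we therefore have $D/2\le\delta(t)<5D/2$. For a given $t$, at most three powers of two satisfy these inequalities. ∎

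We now describe the tours that we use. Fix a zone $U_D$, and put
$$s_k=10\cdot2^kD,\qquad H(q)=\{v\in U_D:w_v>q\}.$$
Partition the zone into sets called *passes*. Each pass has a *stage* $k\ge0$ and a subtour through its objects. Let $Z_k$ be the union of the passes of stage $k$, and let $R_k=\bigcup_{j\ge k}Z_j$. For $\beta\ge1$, we call this a *$(p,\beta)$-layering* if the following hold for all $k\ge0$ and $q\ge0$.

- **(a)** Stage $k$ has at most $p$ passes, each with a subtour of length at most $4s_k$.
- **(b)** If $T\subseteq U_D$ and $\tau(T)\le s_k$, then $w(H(q)\cap R_{k+1})\le\beta\, w(H(q)\setminus T)$.
- **(c)** The passes of stage $k$ that meet $H(q)$ have total weight at most $\beta\, w(H(q)\cap Z_k)$.

Condition (b) says that the early stages leave little weight behind, above every threshold at once. Condition (c) limits the light cargo mixed in with heavy cargo. A *$(p,\beta)$-layered tour* is obtained by taking such a layering of each zone and concatenating all the passes, each in the order of its subtour.

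**Theorem 4.** *Let $C$ be a $(p,\beta)$-layered tour. For every schedule $S$ there is a cluster partition $P$ of $C$ such that, for all fuel curves $f$,*
$$f(P)\le192\,(11p+\beta^2)\,f(S).$$

**Proof:** We partition each zone $U_D$ separately.

*Levels.* Let $X_1,\dots,X_N$ be the parcels of $S$ in this zone, in nonincreasing order of weight. Put $\lambda=\lfloor\log_2N\rfloor$. For each *level* $l=0,\dots,\lambda$, set $Q_l=w(X_{2^l})$, and set $Q_{\lambda+1}=0$. For $l\ge1$, the $2^{l-1}$ parcels with indices in $(2^{l-1},2^l]$ each weigh at least $Q_l$. Hence
$$\sum_{l=0}^{\lambda}2^lf(Q_l)\le2\sum_{i=1}^Nf(w(X_i)). \tag{2}$$

Let $F_j$ be the union of the parcels with index less than $2^{j+1}$, so that $F_{-1}=\emptyset$ and $F_\lambda=U_D$. For $0\le j\le\lambda$ we have
$$\tau(F_j)\le s_j,\qquad w(F_j\setminus F_{j-1})\le2^jQ_j,\qquad H(Q_{j+1})\subseteq F_j .$$
Consequently, for $0\le k\le j+1$,
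$$w\big(H(Q_{j+1})\cap R_k\big)\le\beta\, w\big(H(Q_{j+1})\setminus F_{k-1}\big)\le\beta\sum_{l=k}^{j}2^lQ_l . \tag{3}$$
The first inequality is (b) when $k\ge1$ and is trivial when $k=0$.

Taking $k=j+1$ in (3) shows that $R_{\lambda+1}$ is empty, and that objects of stage $k\ge1$ weigh at most $Q_k$. The latter also holds for $k=0$, since $Q_0$ is the largest parcel weight.

*Assigning passes to levels.* For a pass $\pi$, let $k(\pi)$ be its stage. Let $j(\pi)$ be the largest level $l$ such that every object of $\pi$ weighs at most $Q_l$. We have just shown that $k(\pi)\le j(\pi)$. We claim that there are amounts $x_{\pi,l}\ge0$, nonzero only for $k(\pi)\le l\le j(\pi)$, such that
$$\sum_lx_{\pi,l}=w(\pi),\qquad\sum_\pi x_{\pi,l}\le\gamma\,2^lQ_l, \tag{4}$$
where $\gamma=\beta^2$.

This is a transportation problem in which each pass may use an interval of levels. A union of such intervals splits into disjoint maximal intervals, so it suffices to check Hall's condition on each interval $[k,j]$. A pass confined to $[k,j]$ has stage at least $k$ and meets $H(Q_{j+1})$. By (c) and (3), all such passes together weigh at most
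$$\beta\sum_{k'\ge k}w\big(H(Q_{j+1})\cap Z_{k'}\big)=\beta\, w\big(H(Q_{j+1})\cap R_k\big)\le\beta^2\sum_{l=k}^j2^lQ_l .$$
This proves the claim.

*Cutting the passes.* Lay the objects of $\pi$ end to end, in tour order, as half-open intervals of lengths $w_v$ filling $[0,w(\pi))$. Divide the same range into segments of lengths $x_{\pi,l}$, in increasing order of $l$. Divide the segment of level $l$ into $\lceil x_{\pi,l}/Q_l\rceil$ half-open cells of length at most $Q_l$.

Consider the objects whose left ends lie in one cell. Make the last of them a cluster by itself, and make the others, if any, a second cluster. The second cluster lies inside the cell, so it weighs at most $Q_l$. The single object also weighs at most $Q_l$, because $l\le j(\pi)$. We call these clusters of level $l$. Over all cells, passes and zones, they form a cluster partition $P$ that does not depend on $f$.

*Cost.* A pass of stage $k$ gives at most $2x_{\pi,l}/Q_l+2$ clusters of level $l$. Their internal paths have total length at most $4s_k$, and each needs two depot legs of total length at most $4D$. Only stages $k\le l$ contribute to level $l$. Using (4) and $l+1\le2^l$, the trips of level $l$ have total length at most
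$$\sum_{k=0}^lp\,(40\cdot2^k+8)D+8\gamma2^lD\le8(11p+\gamma)2^lD .$$
They pay at most $f(Q_l)$ per unit distance. By (2), the zone costs at most $16(11p+\gamma)D\sum_if(w(X_i))$. Summing over the zones and applying Lemma 2 gives $192(11p+\gamma)f(S)$. ∎

Step curves give Theorem 4 a direct meaning. For every $q$, the distance that $P$ drives with load at least $q$ is $O(p+\beta^2)$ times the corresponding distance for $S$.

**Lemma 3.** *For each zone, the following can be computed in polynomial time:*

*(i) an $(r,1)$-layering, if there are at most $r$ distinct weights;*

*(ii) a $(2K,2B)$-layering, for any integer $B\ge2$, where $K$ is the least integer with $B^{K-1}>n$.*

**Proof:** We build the stages in order, starting with $R_0=U_D$. At stage $k$, write $A(X)$ for $A_{s_k}(X)$, and let $T$ be any set with $\tau(T)\le s_k$. Once $s_k\ge4nD\ge\tau(U_D)$, condition (b) forces $R_{k+1}=\emptyset$. There are thus $O(\log n)$ stages.

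For (i), split $R_k$ into classes of equal weight, and take the pass $A(X)$ for each class $X$. Multiplying (1) by the weight of the class and summing over the weights above $q$ gives (b). A pass that meets $H(q)$ is contained in $H(q)$, which gives (c).

For (ii), list $R_k$ by nonincreasing weight. We cut the list twice, first by the number of objects missed and then by the number covered.

1. For $g=1,\dots,K$, remove from the list its longest prefix $G_g$, possibly empty, with $|G_g\setminus A(G_g)|<B^{g-1}$. Since $B^{K-1}>n$, the list is exhausted. Set $Z_k=\bigcup_gA(G_g)$.
2. List $Z_k$ in the same order. For $i\ge1$, let *batch* $i$ consist of positions $B^{i-1},\dots,B^i-1$ of this list.
3. Take as passes the nonempty intersections of a batch with a set $A(G_g)$.

The batches and the sets $A(G_g)$ each divide the list $Z_k$ into at most $K$ intervals. Their common refinement has at most $2K$ parts. Each part inherits a subtour of length at most $4s_k$ by shortcutting. This proves (a).

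For (b), we first show that for every $x\ge0$,
$$|H(x)\cap R_{k+1}|\le2B\,|H(x)\setminus T|. \tag{5}$$
The set $H(x)\cap R_k$ is a prefix of the list $R_k$. If it lies in $G_1$, the left side of (5) is zero. Otherwise its last object lies in some $G_g$ with $g\ge2$, and the left side is at most $1+B+\dots+B^{g-1}\le2B^{g-1}$.

In this case, let $G'$ be $G_{g-1}$ together with the first object of $G_g$. Then $G'\subseteq H(x)$. By (1) and the maximality of $G_{g-1}$,
$$|H(x)\setminus T|\ge|G'\setminus T|\ge|G'\setminus A(G')|\ge B^{g-2}.$$
This proves (5). Condition (b) follows by integration, since for every set $Y$,
$$w(H(q)\cap Y)=\int_0^\infty|H(\max(q,x))\cap Y|\,dx .$$

For (c), the set $H(q)\cap Z_k$ consists of the first $h$ objects of the list $Z_k$, for some $h$. A batch that meets it starts at a position at most $h$, and so ends before position $Bh$. In a nonincreasing list, the first $Bh$ objects weigh at most $B$ times as much as the first $h$. This proves (c). ∎

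**Theorem 5 (all curves).** *Let $n\ge4$. For an instance with at most $n$ objects and at most $r$ distinct weights, a tour of stretch*
$$O\left(\min\left\{r,\ \frac{\log n}{\log\log n}\right\}\right)$$
*can be computed in polynomial time. For all such $n$ and $r$, this is best possible up to a constant factor, regardless of running time.*

**Proof:** Lemma 3(i) and Theorem 4 give stretch $O(r)$. In Lemma 3(ii), take $B=\lceil(\log_2n)^{1/3}\rceil$. Then $K$ and $B^2$ are both $O(\log n/\log\log n)$, and by Theorem 4 so is the stretch. We use the construction with the smaller bound.

For the converse, apply Theorem 3(i) with the largest integer $r'\le r$ such that $2(20r'^3)^{r'}\le n$. It satisfies $r'=\Omega(\min\{r,\log n/\log\log n\})$. If no positive $r'$ exists, then $n<40$ and the trivial bound $1$ suffices. ∎

These constructions use the weights only by comparing them. The same tour therefore keeps its guarantee when the weights change, provided their order and ties are preserved.

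In the lower bound, the cost per unit of load $f(x)/x$ rises and then falls. The next theorem shows that this feature is necessary. Call $f$ *U-shaped* if
$$\frac{f(y)}y\le\max\left(\frac{f(x)}x,\frac{f(z)}z\right)\qquad\text{for all }0<x\le y\le z.$$
Concave curves are U-shaped because $f(x)/x$ is nonincreasing. Convex curves are U-shaped because each set $\{x>0:f(x)\le\theta x\}$ is an interval. Imposing a capacity preserves the property.

**Theorem 6 (U-shaped curves).** *For arbitrary weights, a tour of constant stretch on the family of all U-shaped fuel curves can be computed in polynomial time.*

**Proof:** In each zone we use one pass per stage. At stage $k$, do the following for each $u\in R_k$. Put $\theta=w_u/n$. Replace each $v\in R_k$ by $\lfloor w_v/\theta\rfloor$ coincident copies if $w_v\le w_u$, and by $n^2+1$ copies otherwise. Apply $A_{s_k}$ to the copies, and cover $v$ if one of its copies is visited. The pass is the heaviest covered set found.

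We claim that for every $T$ with $\tau(T)\le s_k$,
$$w(R_{k+1})\le2\,w(R_k\setminus T). \tag{6}$$
If $R_k\subseteq T$, choose $u$ lightest in $R_k$. Every object then has a copy, and by (1) no copy is missed.

Otherwise choose $u$ heaviest in $R_k\setminus T$. The set $T$ misses at most $w(R_k\setminus T)/\theta\le n^2$ copies, and by (1) the same bound holds for $A_{s_k}$. All objects heavier than $u$ are therefore covered. The uncovered objects weigh at most $w(R_k\setminus T)+n\theta\le2w(R_k\setminus T)$. This proves (6), and shows that $O(\log n)$ stages suffice.

Concatenate the passes and follow the proof of Theorem 4, now allowing a pass of stage $k$ to use all levels in $[k,\lambda]$. By (6), $R_{\lambda+1}=\emptyset$ and $w(R_k)\le2\sum_{l=k}^\lambda2^lQ_l$. So (4) is feasible with $\gamma=2$. Cut the passes as before. The clusters whose weight is at most the $Q_l$ of their level cost at most $192\cdot13\,f(S)$ in total.

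Each remaining cluster is a single object $v$ of some level $l$ with $w_v>Q_l$. Its interval overlaps only segments of levels $l'\ge l$. If $X$ is the parcel of $v$, then $Q_{l'}<w_v\le w(X)$ for each of these levels. Hence
$$\frac{f(w_v)}{w_v}\le\frac{f(Q_{l'})}{Q_{l'}}+\frac{f(w(X))}{w(X)} .$$
Multiply by the length of the overlap, and sum over $l'$ and over all such objects $v$ of the zone. By (4) and (2),
$$\sum_vf(w_v)\le2\sum_l2^lf(Q_l)+\sum_if(w(X_i))\le5\sum_if(w(X_i)).$$
The trip for $v$ costs at most $4Df(w_v)$. By Lemma 2, these trips cost at most $240f(S)$ over all zones. ∎

### 3.1. Computing a schedule for a known curve

The loss in Theorem 5 comes from fixing the tour before the curve. We now show that a constant factor is possible for every curve that is known in advance. The proof combines geometric rounding of rates, as in priority Steiner trees [5], sampling by Theorem 2, and the partitioning rule of [1].

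**Theorem 7 (known curve).** *Suppose that the weights are integers, that $f(w_v)<\infty$ for all $v$, and that an oracle returns $f(x)$ at integer loads as $\infty$ or a rational of polynomial size. Then a schedule of cost at most $17\cdot\mathrm{OPT}(f)$ can be computed in deterministic polynomial time.*

**Proof:** Scale $f$ so that $f(0)\in\{0,1\}$. For a load $x$ with $f(x)<\infty$, its *rate* is $0$ if $f(x)=0$, and otherwise is the least integer power of two that is at least $f(x)$. Let $\Gamma$ be the set of rates of integer loads in $[1,w(U)]$. For $z\in\Gamma$, let $Q(z)$ be the largest such load of rate $z$. The set $\Gamma$ has polynomial size, and these values can be found by binary search.

Call $z$ *allowed* for $v$ if $Q(z)\ge w_v$, and put $g_z=2(z+f(0))/Q(z)$. Replace each edge by two opposite arcs, and let $c_e$ be the length of arc $e$. Write $\mathrm{in}(X)$ and $\mathrm{out}(X)$ for the arcs entering and leaving $X$. Consider the following linear program in nonnegative variables, where $y_{v,z}=0$ unless $z$ is allowed for $v$:
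$$\begin{aligned}
\text{minimize}\quad&\sum_z2z\sum_ec_ex^z_e+\sum_{v,z}g_zw_vd_v\,y_{v,z}\\
\text{subject to}\quad&\textstyle\sum_zy_{v,z}=1&&(v\in U),\\
&x^z(\mathrm{in}(v))\ge x^z(\mathrm{out}(v))&&(v\in U,\ z\in\Gamma),\\
&\textstyle x^z(\mathrm{in}(X))\ge\sum_{z'\ge z}y_{v,z'}&&(v\in X\subseteq U,\ z\in\Gamma).
\end{aligned}$$
It can be solved in polynomial time, using minimum cuts for separation. Let $\mathrm{LP}$ be its value.

*The value of the program.* Take an optimal schedule. Set $y_{v,z}=1$ if the load on leaving $v$ has rate $z$. Let $x^z$ consist of the reversals of the loaded edges of rate at least $z$, and let $L_z$ be their total length. In each trip these arcs form a path from the depot through all its objects of rate at least $z$, so the solution is feasible.

The objects of rate $z$ on one trip weigh at most $Q(z)$ in total, and each has $d_v$ at most the length of that path. Hence $\sum_vw_vd_vy_{v,z}\le Q(z)L_z$, and
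$$\mathrm{LP}\le\sum_z\big(4z+2f(0)\big)L_z .$$
A unit of distance driven with load $x$ of rate $z^*$ contributes $\sum_{z\le z^*}(4z+2f(0))$ to this sum. If $f(0)=0$, the contribution is at most $8z^*\le16f(x)$. If $f(0)=1$, then $z^*=2^J$ with $J\ge0$, and the contribution is at most
$$4(2^{J+1}-1)+2(J+1)=16\cdot2^{J-1}+2J-2\le17\cdot2^{J-1}\le17f(x).$$
Thus $\mathrm{LP}\le17\cdot\mathrm{OPT}(f)$.

*Rounding.* Now let $(x,y)$ be an optimal solution of the program. Independently for each $z$, draw a tree $T_z$ from the distribution that Theorem 2 gives for $x^z$. Assign each $v$ the allowed rate $z(v)$ that minimizes $g_z$ subject to $v\in T_z$. Such a rate exists, because the tree of the smallest allowed rate contains $v$ with probability one.

Fix $\theta$, and let $z$ be the smallest allowed rate with $g_z\le\theta$, if there is one. Then
$$\Pr[g_{z(v)}\le\theta]\ge\Pr[v\in T_z]\ge\sum_{z'\ge z}y_{v,z'}\ge\sum_{z':\,g_{z'}\le\theta}y_{v,z'} .$$
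If there is none, the last sum is zero. It follows that $\mathbb E[g_{z(v)}]\le\sum_zg_zy_{v,z}$. Writing $|T_z|$ for the length of $T_z$, the quantity
$$\Phi=\sum_z2z|T_z|+\sum_vg_{z(v)}w_vd_v$$
therefore has expectation at most $\mathrm{LP}$. The trees are independent and their distributions are explicit, so conditional expectations of $\Phi$ can be computed in polynomial time. Fixing the trees one at a time gives $\Phi\le\mathrm{LP}$.

*Partitioning.* Double and shortcut $T_z$ to get a subtour $C_z$ of length at most $2|T_z|$ through the objects assigned rate $z$. Lay their weights end to end, and place marks at spacing $Q(z)$ with a uniformly random offset. Object $v$ contains a mark with probability $w_v/Q(z)$. Make each marked object a cluster, and make each maximal run of unmarked objects a cluster. All clusters weigh at most $Q(z)$.

These trips can be obtained by shortcutting a walk that follows $C_z$ and makes two round trips to the depot at each marked object. The walk pays at most $z$ per unit distance along $C_z$ and towards the depot, and $f(0)$ on the way back out. The expected cost is therefore at most
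$$2z|T_z|+\sum_{v:\,z(v)=z}\frac{w_v}{Q(z)}\cdot2\big(z+f(0)\big)d_v .$$
The optimal partition of $C_z$, found by dynamic programming, costs no more. Summing over $z$ gives a schedule of cost at most $\Phi\le17\cdot\mathrm{OPT}(f)$. ∎

## 4. Conclusion

One tour can be cut into a constant factor schedule for every fuel curve when the number of distinct weights is bounded. For arbitrary weights, the same holds for all U-shaped curves. With neither restriction, the best worst-case stretch is $\Theta(\log n/\log\log n)$, although each curve on its own admits a constant factor approximation.

The best constant for equal weights remains open. The curves in our lower bound have large jumps, and we do not know the best stretch for curves satisfying $f(2x)=O(f(x))$.
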